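# A Short Proof for the Entropy Regularized Wasserstein Barycenter of Two Gaussian Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Cumings-Menon and Shin (2020) on the entropy regularized Wasserstein barycenter of two nondegenerate Gaussian densities, under quadratic cost and a differential entropy penalty. The proof covers every dimension, all positive weights, and every positive regularization strength. First, completing a square shows that any admissible solution of their matrix equation yields the unique barycenter among all densities. Second, the same calculation shows that there is at most one such solution. Third, a monotone iteration produces that solution and proves that their algorithm converges to it. Lastly, we use the first step to rederive the known barycenter equation for any finite number of nondegenerate Gaussian inputs.

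Key words: Wasserstein barycenter, entropy regularization, Kullback-Leibler divergence, monotone iteration, forecast combination.

JEL codes: C53, C61

## 1 Introduction

This paper concerns the combination of two Gaussian density forecasts through their entropy regularized Wasserstein barycenter. Cumings-Menon and Shin (2020, Theorem 1) describe this combination completely. It is Gaussian, its mean is the weighted average of the input means, and its variance is an explicit function of a symmetric matrix $V$. That matrix is the only solution of a nonlinear equation within a given matrix interval, and a simple iteration converges to it.

We prove all of these assertions, in the weighted form given in their appendix, from two identities. One writes the cost of a pair of couplings as a constant plus two Kullback-Leibler divergences. The other is an elementary matrix identity. The main saving is that the first identity also proves that $V$ is unique, because $V$ can be read off the conditional variances of the optimal couplings. Once uniqueness is known, monotonicity is enough to make the iteration converge.

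The proof of the theorem therefore needs no duality theorem, fixed point theorem, contraction estimate, or formula for the regularized distance between Gaussians. It takes no derivatives and no matrix square roots. Avoiding the contraction estimate also closes a gap, since the one used in the 2020 working paper can fail in dimension two.

Section 2 defines the barycenter and reviews earlier arguments. Section 3 states the theorem and comments on it. Section 4 treats more than two inputs, and Section 5 closes the paper. Complete proofs are in the Appendix.

## 2 Regularized Wasserstein barycenter of Gaussian densities

Fix $\gamma>0$ and write $\varepsilon:=\gamma/2$. We use the same symbol for a distribution and its Lebesgue density. The regularized cost of a distribution $\varphi$ on $\mathbb R^d\times\mathbb R^d$ is

$$C(\varphi):=\int\|x-y\|^2\,\mathrm d\varphi+\gamma\int\log\varphi\,\mathrm d\varphi, \tag{1}$$

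with $C(\varphi):=+\infty$ if $\varphi$ has no density or the first integral diverges.[^1] Let $\Omega(p,q)$ be the set of distributions with first marginal $p$ and second marginal $q$, and let $\mathcal W_\gamma^2(p,q):=\inf_{\varphi\in\Omega(p,q)}C(\varphi)$.

The inputs are Gaussian densities $p_i=N(\mu_i,S_i)$, $i=1,\dots,N$, so each $S_i$ is positive definite. Given weights $\lambda_i>0$ that sum to one, a regularized barycenter is a minimizer of

$$J(q):=\sum_{i=1}^N\lambda_i\,\mathcal W_\gamma^2(p_i,q) \tag{2}$$

over all probability densities $q$ on $\mathbb R^d$. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite, and $A<B$ that it is positive definite.

[^1]: This convention agrees with integrating $\|x-y\|^2+\gamma\log\varphi$ as a single function. If $\varphi$ has a Gaussian first marginal $p$, let $r(x,y)$ be $p(x)$ times the $N(x,\gamma I)$ density at $y$. Up to a constant, the integrand is $\frac12\|x-y\|^2+\gamma\log(\varphi/r)+\gamma\log p(x)$. The second term has a nonnegative integral and the third is integrable. The total is thus $+\infty$ whenever the transport cost is.

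### 2.1 Dual first-order conditions

Cumings-Menon and Shin (2020) pass to the dual problem, differentiate it, and solve the resulting convolution equations within a class of Gaussian functions. Repeated use of the matrix inversion lemma gives the variance, and a separate calculation gives the mean. For existence, uniqueness and convergence they appeal to the fixed point theorem of Ran and Reurings (2004), which requires a contraction estimate. Janati, Cuturi and Gramfort (2020, Theorem 1) treat univariate inputs, also through first-order conditions.

### 2.2 Closed forms for the Gaussian transport cost

The closest other work is del Barrio and Loubes (2020), whose Theorem 3.2 characterizes the minimizer of (2) for any $N$. On the way to it, they solve a Riccati equation, compute $\mathcal W_\gamma^2$ between Gaussians, and show that Gaussians minimize this cost given the first two moments. They then solve a variance equation by Brouwer's theorem. They do not consider $V$ or its iteration. Mallasto, Gerolin and Minh (2020) and Janati, Muzellec, Peyré and Cuturi (2020) also derive closed forms, and apply them to barycenters under a relative entropy penalty or its debiased version.

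### 2.3 Direct construction of the couplings

We start from the couplings. Let $\mu_B:=\sum_i\lambda_i\mu_i$. Given a positive definite matrix $A_i$, let $\varphi_i^\star$ be the law of $(X,Y)$ in the regression

$$X\sim p_i,\qquad Y\mid X\sim N\big(\mu_B+A_i^{-1}(X-\mu_i),\ \varepsilon A_i^{-1}\big). \tag{3}$$

Then $Y$ is Gaussian with mean $\mu_B$ and variance

$$T_i(A_i):=A_i^{-1}(S_i+\varepsilon A_i)A_i^{-1}. \tag{4}$$

We call a tuple $(A_1,\dots,A_N)$ of positive definite matrices *balanced* if

$$\sum_{i=1}^N\lambda_iA_i=I\qquad\text{and}\qquad T_1(A_1)=\dots=T_N(A_N). \tag{5}$$

The second condition gives the couplings a common second marginal. The first will make that marginal optimal.

The ingredients of our argument are known. Writing an entropic cost as a divergence plus marginal terms goes back at least to Csiszár (1975), and del Barrio and Loubes (2020) do so for a single Gaussian coupling in the proof of their Theorem 2.3. Benamou et al. (2015) view the barycenter problem as a joint minimization over couplings. Potentials with zero weighted sum are the usual optimality certificate for barycenters (Agueh and Carlier, 2011; Peyré and Cuturi, 2019).

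On the matrix side, Cumings-Menon and Shin (2020) already observe that their iteration preserves order and moves both endpoints of the interval inward. We reprove these facts using the parallel sum of Anderson and Duffin (1969). Iterating from both ends of an order interval is classical; see, for example, Amann (1976). Our contribution is to combine these ideas through (3), so that one calculation gives the mean, the variance, global optimality, and the uniqueness on which convergence rests.

## 3 Analytical results: The barycenter and its iteration

Let $N=2$, $\lambda_1=\lambda$ and $\lambda_2=1-\lambda$. Define

$$L:=-\frac{\gamma}{2\lambda}I,\qquad U:=\frac{\gamma}{2(1-\lambda)}I,$$

and, for symmetric $V$ with $L\le V\le U$,

$$\mathcal F(V):=S_2-S_1+S_1\big(S_1+\tfrac\gamma2I-(1-\lambda)V\big)^{-1}S_1-S_2\big(S_2+\tfrac\gamma2I+\lambda V\big)^{-1}S_2 .$$

**Theorem 1 (Cumings-Menon and Shin, 2020):** *Let $d\ge1$, $\gamma>0$ and $\lambda\in(0,1)$, and let $p_i=N(\mu_i,S_i)$ with $S_i>0$ for $i=1,2$.*

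*(a) Exactly one symmetric matrix $V$ satisfies $L<V<U$ and*

$$\begin{aligned}
&\big(I+\tfrac{2\lambda}{\gamma}V\big)^{-1}\big(S_2+\tfrac\gamma2I+\lambda V\big)\big(I+\tfrac{2\lambda}{\gamma}V\big)^{-1}\\
&\quad=\big(I-\tfrac{2(1-\lambda)}{\gamma}V\big)^{-1}\big(S_1+\tfrac\gamma2I-(1-\lambda)V\big)\big(I-\tfrac{2(1-\lambda)}{\gamma}V\big)^{-1}.
\end{aligned}\tag{6}$$

*Denote it by $V^\star$, and denote the common value of the two sides by $S_B$.*

*(b) The unique regularized barycenter is $q^\star=N\big(\lambda\mu_1+(1-\lambda)\mu_2,\ S_B\big)$.*

*(c) The sequence $V^{(k+1)}=\mathcal F(V^{(k)})$ is well defined and converges to $V^\star$ for every symmetric $V^{(0)}$ with $L\le V^{(0)}\le U$, and in particular for $V^{(0)}=0$.*

The choice $\lambda=1/2$ gives the statement in their main text. The proof, given in the Appendix, observes that the conditions in (a) say that a certain pair of matrices is balanced. Iterating $\mathcal F$ upward from $L$ and downward from $U$ produces two such pairs. Completing a square shows that a balanced pair gives the barycenter and that there is at most one. The two limits therefore coincide, and every other sequence of iterates is caught between them.

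**Remark 1 (on error bounds).** The proof gives two bounds at no extra cost. For every $k\ge0$ and every density $q$,

$$\mathcal F^k(L)\le V^\star\le\mathcal F^k(U)\qquad\text{and}\qquad J(q)\ge J(q^\star)+\gamma\,KL(q\,\|\,q^\star),$$

where $KL$ is the Kullback-Leibler divergence. The first provides a stopping rule for the iteration. The second is a counterpart of the strong convexity known on compact domains (Chizat, 2023, Proposition 2.4).

**Remark 2 (on contraction).** The proof of Lemma 2 in the working paper asserts that $\mathrm{Tr}(\mathcal F(V')-\mathcal F(V))<\mathrm{Tr}(V'-V)$ whenever $L<V<V'<U$. It bounds the spectral norms of certain nonsymmetric matrices by their eigenvalues, and the assertion can fail. Take $\lambda=1/2$, $\gamma=12$, any $S_1>0$, and

$$S_2=\begin{pmatrix}1&3\\3&10\end{pmatrix},\qquad V=\begin{pmatrix}-10&-6\\-6&8\end{pmatrix},\qquad H=\begin{pmatrix}1&0\\0&1/10\end{pmatrix}.$$

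The eigenvalues $-1\pm\sqrt{117}$ of $V$ lie in $(-12,12)$. Put $M_1=S_1+6I-V/2$ and $M_2=S_2+6I+V/2=\mathrm{diag}(2,20)$. The first column of $S_2M_2^{-1}$ is $(1/2,3/2)^\top$, so

$$\frac{\mathrm d}{\mathrm dt}\mathrm{Tr}\,\mathcal F(V+tH)\Big|_{t=0}=\frac12\sum_{i=1}^2\mathrm{Tr}\big(S_iM_i^{-1}HM_i^{-1}S_i\big)\ge\frac54>\frac{11}{10}=\mathrm{Tr}\,H .$$

Hence $V'=V+tH$ violates the assertion for small $t>0$. The conclusion of their lemma is nevertheless correct, as it follows from Theorem 1(c).

**Simple example.** If $S_1=S_2=S$, then $(I,I)$ is balanced, so $V^\star=0$ and $S_B=S+\gamma I/2$. For unequal variances, take $d=1$, $\lambda=1/2$, $\gamma=2$, $S_1=1/2$ and $S_2=15/2$. The pair $(1/2,3/2)$ averages to one, and $T_1(1/2)=T_2(3/2)=4$. Thus $S_B=4$, with $V^\star=1$.

## 4 On combining more than two densities

The completed square does not depend on the number of inputs. For general $N$ it only remains to find a balanced tuple, and a finite-dimensional minimization does this. We thereby recover the result described in Section 2.2 without Brouwer's theorem or a formula for $\mathcal W_\gamma^2$.

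**Proposition 1 (del Barrio and Loubes, 2020):** *Let $\gamma>0$, and let $p_i=N(\mu_i,S_i)$ with $S_i>0$ for $i=1,\dots,N$. For positive weights summing to one, the unique minimizer of (2) is $N(\mu_B,S_B)$, where $S_B$ is the only positive definite solution of*

$$S=\frac\gamma4I+\sum_{i=1}^N\lambda_i\Big(S^{1/2}S_iS^{1/2}+\frac{\gamma^2}{16}I\Big)^{1/2}. \tag{7}$$

The proof of Theorem 1 does not use this proposition.

## 5 Concluding remarks

For nondegenerate Gaussian inputs, the regularized barycenter is the common marginal of the regressions (3) when the matrices $A_i$ are balanced. With two inputs, uniqueness of the optimal couplings and monotonicity of $\mathcal F$ then give the whole theorem of Cumings-Menon and Shin. The convergence argument relies on the fact that raising one of two matrices with a fixed average lowers the other. We make no claim about an analogous iteration for three or more inputs.

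## Appendix

For probability distributions, let $KL(\varphi\|\psi):=\int\log(\mathrm d\varphi/\mathrm d\psi)\,\mathrm d\varphi$ if $\varphi\ll\psi$, and $+\infty$ otherwise. We use the following standard consequence of Jensen's inequality.

**Lemma 1 (Kullback and Leibler, 1951):** *We have $KL(\varphi\|\psi)\ge0$, with equality if and only if $\varphi=\psi$. If $\varphi$ and $\psi$ are joint distributions with second marginals $q$ and $r$, then $KL(\varphi\|\psi)\ge KL(q\|r)$.*

The next lemma contains all the probability in the argument.

**Lemma 2:** *Suppose $(A_1,\dots,A_N)$ is balanced. Let $S_B$ be the common value of the $T_i(A_i)$, and let $q^\star:=N(\mu_B,S_B)$. Then $q^\star$ is the unique minimizer of $J$, and no other tuple is balanced.*

*Proof:* By (3)-(5), $\varphi_i^\star\in\Omega(p_i,q^\star)$. Put $z:=y-\mu_B$, and write $\simeq$ for equality up to a polynomial of degree at most two in $x$ alone. Since $\gamma=2\varepsilon$,

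$$\begin{aligned}
\gamma\log\varphi_i^\star(x,y)&\simeq-\big(z-A_i^{-1}(x-\mu_i)\big)^\top A_i\big(z-A_i^{-1}(x-\mu_i)\big)\simeq-z^\top A_iz+2z^\top(x-\mu_i),\\
\|x-y\|^2&\simeq z^\top z-2z^\top(x-\mu_B).
\end{aligned}$$

When we add these, the terms in $z^\top x$ cancel. Thus, for some polynomial $f_i$ of degree at most two,

$$\|x-y\|^2+\gamma\log\varphi_i^\star(x,y)=f_i(x)+g_i(y),\qquad g_i(y):=z^\top(I-A_i)z+2z^\top(\mu_B-\mu_i). \tag{A.1}$$

Moreover $\sum_i\lambda_ig_i=0$, because $\sum_i\lambda_iA_i=I$ and $\sum_i\lambda_i\mu_i=\mu_B$.

If $q$ has an infinite second moment, then every coupling of $p_i$ and $q$ has infinite cost, so $J(q)=\infty$. For any other $q$ and any $\varphi_i\in\Omega(p_i,q)$, all terms of (A.1) are $\varphi_i$-integrable. Integrating gives

$$C(\varphi_i)=E_{p_i}f_i+E_qg_i+\gamma\,KL(\varphi_i\|\varphi_i^\star),$$

where both sides may be $+\infty$. With the finite constant $c:=\sum_i\lambda_iE_{p_i}f_i$, which does not depend on $q$, we obtain

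$$\sum_i\lambda_iC(\varphi_i)=c+\gamma\sum_i\lambda_i\,KL(\varphi_i\|\varphi_i^\star). \tag{A.2}$$

Applying Lemma 1 and taking the infimum over each $\varphi_i$ gives $J(q)\ge c+\gamma\,KL(q\|q^\star)$. The choice $\varphi_i=\varphi_i^\star$ gives $J(q^\star)\le c$. Hence $J(q^\star)=c$, and $q^\star$ is the unique minimizer.

By (A.2) and Lemma 1, $(\varphi_1^\star,\dots,\varphi_N^\star)$ is also the only minimizer of $\sum_i\lambda_iC(\varphi_i)$ among tuples with first marginals $p_i$ and a common second marginal. This problem does not involve the $A_i$, so all balanced tuples give the same couplings. The couplings in turn determine the tuple, because $\mathrm{Var}(Y\mid X)=\varepsilon A_i^{-1}$ under $\varphi_i^\star$. □

We can now prove the theorem.

*Proof of Theorem 1:* For symmetric $V$, set

$$A_1:=I-\lambda_2V/\varepsilon,\qquad A_2:=I+\lambda_1V/\varepsilon .$$

Then $\lambda_1A_1+\lambda_2A_2=I$ and $V=\varepsilon(A_2-A_1)$. Both $A_i$ are positive semidefinite exactly when $L\le V\le U$, and positive definite exactly when $L<V<U$. Eqn (6) reads $T_2(A_2)=T_1(A_1)$. So $V$ satisfies the conditions in (a) if and only if $(A_1,A_2)$ is balanced. By Lemma 2, at most one such $V$ exists, and (b) holds if one does. It remains to prove existence and (c).

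For $B\ge0$, define the parallel sum

$$G_i(B):=S_i-S_i(S_i+B)^{-1}S_i=B-B(S_i+B)^{-1}B. \tag{A.3}$$

The second form follows by substituting $S_i=(S_i+B)-B$ for the two outer factors in the first. In this notation,

$$\mathcal F(V)=G_2(\varepsilon A_2)-G_1(\varepsilon A_1).$$

Inversion reverses the order of positive definite matrices, so the first form in (A.3) shows that $G_i$ preserves order. As $V$ increases, $A_2$ increases and $A_1$ decreases. The continuous map $\mathcal F$ therefore preserves order on $L\le V\le U$.

The pair $(\varepsilon A_1,\varepsilon A_2)$ equals $(0,U)$ at $V=U$ and $(-L,0)$ at $V=L$. The second form in (A.3) then gives $\mathcal F(U)=G_2(U)<U$ and $\mathcal F(L)=-G_1(-L)>L$. Hence

$$L<\mathcal F(L)\le\mathcal F(V)\le\mathcal F(U)<U\qquad\text{whenever }L\le V\le U. \tag{A.4}$$

For $L<V<U$, the second form also gives $G_i(\varepsilon A_i)=\varepsilon A_i-\varepsilon^2T_i(A_i)^{-1}$, so

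$$\mathcal F(V)-V=\varepsilon^2\big(T_1(A_1)^{-1}-T_2(A_2)^{-1}\big). \tag{A.5}$$

By (A.4), all iterates stay between $L$ and $U$. By (A.4) and monotonicity, $\mathcal F^k(L)$ increases and $\mathcal F^k(U)$ decreases. A bounded monotone sequence of symmetric matrices converges, since each of its quadratic forms does. The two limits are fixed points of $\mathcal F$ by continuity. They lie strictly between $L$ and $U$ by (A.4), and they solve (6) by (A.5). This proves existence, and uniqueness forces both limits to equal $V^\star$.

Finally, monotonicity gives

$$\mathcal F^k(L)\le V^{(k)}\le\mathcal F^k(U)$$

for all $k$, so $V^{(k)}\to V^\star$. □

The extension in Section 4 uses only Lemma 2.

*Proof of Proposition 1:* Consider

$$\Psi(A_1,\dots,A_N):=\sum_i\lambda_i\big(\mathrm{Tr}(S_iA_i^{-1})-\varepsilon\log\det A_i\big)$$

on the positive definite tuples with $\sum_i\lambda_iA_i=I$. This set contains $(I,\dots,I)$, and on it $A_i\le I/\lambda_i$. Each summand is therefore bounded below, and $\Psi\to\infty$ when the smallest eigenvalue of some $A_i$ tends to zero. So $\Psi$ attains its minimum.

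At a minimizer, fix $i\ne j$ and a symmetric $H$, and replace $A_i$ and $A_j$ by $A_i+tH/\lambda_i$ and $A_j-tH/\lambda_j$. The derivative of $\Psi$ at $t=0$ is $\mathrm{Tr}\big((T_j(A_j)-T_i(A_i))H\big)$, and it vanishes for every $H$. The minimizer is thus balanced. By Lemma 2, it is the only balanced tuple and it gives the unique barycenter.

To obtain (7), fix $S>0$ and, for $A_i>0$, put $K_i:=S^{1/2}A_iS^{1/2}>0$. The equation $T_i(A_i)=S$ is equivalent to $K_i^2-\varepsilon K_i=S^{1/2}S_iS^{1/2}$. The right-hand side is positive definite, which forces $K_i>\varepsilon I$. Completing the square shows that there is exactly one positive definite solution,

$$K_i=\frac\varepsilon2I+\Big(S^{1/2}S_iS^{1/2}+\frac{\varepsilon^2}{4}I\Big)^{1/2}.$$

The corresponding tuple is balanced if and only if $\sum_i\lambda_iK_i=S$, which is (7). Hence $S>0$ solves (7) if and only if $S=S_B$. □

## References

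Agueh, M. and G. Carlier (2011): "Barycenters in the Wasserstein space," *SIAM Journal on Mathematical Analysis*, 43, 904–924.

Amann, H. (1976): "Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces," *SIAM Review*, 18, 620–709.

Anderson, W. N. and R. J. Duffin (1969): "Series and parallel addition of matrices," *Journal of Mathematical Analysis and Applications*, 26, 576–594.

Benamou, J.-D., G. Carlier, M. Cuturi, L. Nenna, and G. Peyré (2015): "Iterative Bregman projections for regularized transportation problems," *SIAM Journal on Scientific Computing*, 37, A1111–A1138.

Chizat, L. (2023): "Doubly regularized entropic Wasserstein barycenters," arXiv:2303.11844.

Csiszár, I. (1975): "I-divergence geometry of probability distributions and minimization problems," *The Annals of Probability*, 3, 146–158.

Cumings-Menon, R. and M. Shin (2020): "Probability forecast combination via entropy regularized Wasserstein distance," Federal Reserve Bank of Philadelphia Working Paper 20-31, revised August 2020.

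del Barrio, E. and J.-M. Loubes (2020): "The statistical effect of entropic regularization in optimal transportation," arXiv:2006.05199.

Janati, H., M. Cuturi, and A. Gramfort (2020): "Debiased Sinkhorn barycenters," *International Conference on Machine Learning*; arXiv:2006.02575.

Janati, H., B. Muzellec, G. Peyré, and M. Cuturi (2020): "Entropic optimal transport between unbalanced Gaussian measures has a closed form," arXiv:2006.02572.

Kullback, S. and R. A. Leibler (1951): "On information and sufficiency," *The Annals of Mathematical Statistics*, 22, 79–86.

Mallasto, A., A. Gerolin, and H. Q. Minh (2020): "Entropy-regularized 2-Wasserstein distance between Gaussian measures," arXiv:2006.03416.

Peyré, G. and M. Cuturi (2019): "Computational optimal transport: With applications to data science," *Foundations and Trends in Machine Learning*, 11, 355–607.

Ran, A. C. M. and M. C. B. Reurings (2004): "A fixed point theorem in partially ordered sets and some applications to matrix equations," *Proceedings of the American Mathematical Society*, 132, 1435–1443.
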